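# PAC Learning of Plane Curves from Line Crossings without a Bound on the Turn

Claude

*Autonomous unpublished manuscript*

***Abstract*— A curve in the unit square is observed through the numbers of its intersections with independent, uniformly distributed lines. Curves of bounded turn are known to be learnable from such samples. We assume only that the $p$th moment of the intersection count is at most a fixed constant and that the curve has diameter at least $\epsilon$, and we ask for Hausdorff accuracy $\epsilon$. For $p=1$, which amounts to a bound on length, no finite sample size suffices once $\epsilon$ is small. For every $p>1$, the curve can be learned from $\exp(\epsilon^{-O(1/\epsilon)})$ samples. For $1<p<2$, this doubly exponential bound is sharp up to the constant in the top exponent, and for no finite $p$ does a polynomial number of samples suffice. The results concern sample size, not running time.**

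***Index Terms*— Crofton formula, curves, generalized samples, PAC model, sample complexity, stochastic geometry.**

## I. Introduction

The mean number of intersections of a curve with a random line is proportional to the length of the curve. Steinhaus asked whether the intersection counts of all lines determine the curve itself. Uniqueness theorems were proved by Fast [4] and Richardson [9], and Richardson [10] studied the problem in connection with total curvature. Kulkarni, Mitter, Tsitsiklis, and Zeitouni [6] posed the statistical version, in which only finitely many random lines are seen. Using metric entropy, they showed that curves of bounded length and turn are probably approximately correctly (PAC) learnable. Their conclusion extends to the Hausdorff metric when very short curves are excluded.

A bound on the turn is a strong assumption, and the length formula does not need it. This paper asks whether learning needs it. Since length is the first moment of the count, we grade curves by the $p$th moment and impose no smoothness. Let $m_p(\epsilon)$ be the number of samples needed for Hausdorff accuracy $\epsilon$, for curves of diameter at least $\epsilon$ whose $p$th moment is at most a fixed constant. For small $\epsilon$, we prove

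$$
\begin{aligned}
m_1(\epsilon)&=\infty,\\
m_p(\epsilon)&=\exp\big(\epsilon^{-\Theta(1/\epsilon)}\big) &&(1<p<2),\\
\exp\big(c\,\epsilon^{-1/(2p+2)}\big)\le m_p(\epsilon)&\le\exp\big(\epsilon^{-C/\epsilon}\big) &&(2\le p<\infty).
\end{aligned}
$$

Thus learning is possible exactly when $p>1$. A bound on length gives uniqueness but not learnability.

The upper bound comes from a formula that recovers, from local averages of the counts, a measure carried by the tangent lines of the curve. It shows that an arc can be hard to detect only if many of its tangent lines nearly coincide. Such a cluster of lines is then found by a test function placed outside the square. For the lower bounds, we hide a straight segment by adding microscopic structure to the rest of the curve. It is not enough to match mean counts, and we match their distributions.

Section II gives the definitions. Sections III and IV prove the upper bound, and Section V proves the lower bounds.

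## II. Learning under a Moment Bound

Let $X$ be the unit square. A *curve* $\gamma$ is a rectifiable path in $X$ parameterized by arc length $s$. Lines are written $\{x:x\cdot\omega=r\}$, where $\omega=(\cos\theta,\sin\theta)$, $0\le\theta<\pi$, and $r\in\mathbb R$. They carry the invariant measure $d\ell=dr\,d\theta$. The lines meeting $X$ have measure 4, and $E$ denotes expectation for the uniform distribution on them.

Let $n_\gamma(\ell)$ be the number of $s$ with $\gamma(s)\in\ell$. The area formula gives

$$
\int f(r)\,n_\gamma(r,\theta)\,dr=\int f(\gamma(s)\cdot\omega)\,|\gamma'(s)\cdot\omega|\,ds. \tag{1}
$$

In particular, the length of $\gamma$ is $2En_\gamma$.

**Definition 1:** *Sample Complexity:* Fix $M>0$ and $1\le p<\infty$. Let $\mathcal C_p(\epsilon)$ be the set of curves of diameter at least $\epsilon$ with $En_\gamma^p\le M^p$. Consider rules that map $m$ independent samples $(\ell_i,n_\gamma(\ell_i))$ to a compact set. Let $m_p(\epsilon,\delta)$ be the least $m$ for which some rule is, for every $\gamma\in\mathcal C_p(\epsilon)$, within Hausdorff distance $\epsilon$ of $\gamma$ with probability at least $1-\delta$. Put $m_p(\epsilon)=m_p(\epsilon,1/4)$.

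Some condition on the diameter is necessary, since a tiny curve is missed by all the sampled lines.

The entropy method of [6] uses the metric $E|n_{\gamma_1}-n_{\gamma_2}|$ and does not apply here. For example, traverse a fixed segment once and three times on alternate dyadic intervals of generation $k$. The resulting curves have bounded counts and are uniformly separated in that metric. We use a weaker distance.

**Definition 2:** *Weak Distance:* Let $d_W(\gamma_1,\gamma_2)$ be the supremum of $|E\,w\,(n_{\gamma_1}-n_{\gamma_2})|$ over functions $w(r,\theta)$ that are 1-Lipschitz and bounded by 1.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section III and may depend on $p,M$ afterwards. We fix a smooth even function $0\le\beta\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. The Chebyshev polynomial of degree $k$ is $T_k$.

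## III. A Stability Result for Intersection Counts

### A. Tangent Lines

For a smooth, compactly supported function $h$ that vanishes near $\gamma$, put

$$
H_\gamma(h)=\int\!\!\int_{\mathbb R}h(\gamma(s)+t\gamma'(s))\,\frac{dt}{t^2}\,ds .
$$

Let $\mathcal Rh(r,\theta)$ be the integral of $h$ over the line $(r,\theta)$.

**Lemma 1:** We have $H_\gamma(h)=2E[n_\gamma\,\partial_r^2\mathcal Rh]$. Hence, if $h$ vanishes near $\gamma_1$ and $\gamma_2$ and is supported within distance 20 of $X$, then

$$
|H_{\gamma_1}(h)-H_{\gamma_2}(h)|\le C\|h\|_{C^3}\,d_W(\gamma_1,\gamma_2). \tag{2}
$$

*Proof:* Write $x=\gamma(s)$ and $\tau=\gamma'(s)$. Since $h(x)=0$, the inner integral equals

$$
\int_0^\infty\frac{h(x+t\tau)+h(x-t\tau)-2h(x)}{t^2}\,dt=-\frac1{4\pi}\int|\xi\cdot\tau|\,\hat h(\xi)e^{i\xi\cdot x}d\xi .
$$

Integrate in $s$, put $\xi=\lambda\omega$ with $\lambda\in\mathbb R$, and use (1). The result is

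$$
-\frac1{4\pi}\iiint\lambda^2\hat h(\lambda\omega)e^{i\lambda r}n_\gamma(r,\theta)\,d\lambda\,dr\,d\theta .
$$

Since $\hat h(\lambda\omega)$ is the Fourier transform of $\mathcal Rh(\cdot,\theta)$, this is $\frac12\int n_\gamma\,\partial_r^2\mathcal Rh\,d\ell$. □

For the rest of this section, we assume the following.

**(A)** The curves $\gamma_1,\gamma_2$ have length at most $L$, where $L\ge1$. The curve $\gamma_1$ has diameter at least $\epsilon$, where $0<\epsilon\le1/2$, and contains a point $x_0$ at distance at least $\epsilon$ from $\gamma_2$.

Call a line *$\sigma$-close* to $\ell_0$ if all its points within distance 1 of $X$ are within distance $\sigma$ of $\ell_0$.

**Lemma 2:** There are constants $c,C$ with the following property. Assume (A), $\sigma\le(\epsilon/L)^C$, and $d_W(\gamma_1,\gamma_2)\le c\sigma^6$. Then some line $\ell_0$ meets $B(x_0,\epsilon/4)$, and the part of $\gamma_1$ in this disk whose tangent lines are $\sigma$-close to $\ell_0$ has length at least $\mu=c\epsilon^3/L^2$.

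*Proof:* Put $\rho=\sigma^2$, and let $\Gamma^\rho$ be the $\rho$-neighborhood of $\gamma_1$. By mollification, choose $0\le h\le1$ that is supported in $B(x_0,3\epsilon/4)$, vanishes near $\gamma_1$, equals 1 on $B(x_0,\epsilon/2)\setminus\Gamma^\rho$, and has $\|h\|_{C^3}\le C\rho^{-3}$. Its support is at distance at least $\epsilon/4$ from $\gamma_2$, so $H_{\gamma_2}(h)\le8L/\epsilon$. By (2), $H_{\gamma_1}(h)\le9L/\epsilon$.

Put $a=\epsilon^2/(72L)$. The parameters $s$ with $\gamma_1(s)\in B(x_0,\epsilon/4)$ have measure at least $\epsilon/4$. Call such an $s$ *good* if

$$
\big|\{|t|\le a:\gamma_1(s)+t\gamma_1'(s)\in\Gamma^\rho\}\big|\ge a .
$$

If $s$ is not good, the inner integral in $H_{\gamma_1}(h)$ is at least $1/a$. The good parameters therefore have measure at least $\epsilon/4-9La/\epsilon=\epsilon/8$.

Choose tangent lines $\ell_1,\ell_2,\dots$ at good parameters, none $\sigma$-close to an earlier one. Thicken $\ell_i\cap\Gamma^\rho$ by $\rho$ on each side of $\ell_i$. This gives a subset of $\Gamma^{2\rho}$ of area at least $2a\rho$. If two of these sets meet, their lines make an angle at least $c\sigma$, so the overlap has area at most $C\rho^2/\sigma$.

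Since $\gamma_1$ is connected, $\Gamma^{2\rho}$ has area at most $C_1L\rho$. Any $k$ of the chosen lines thus satisfy $2ak-Ck^2\sigma\le C_1L$. For $\sigma$ as assumed, this fails at $k=\lceil C_1L/a\rceil$. So the selection stops after at most $C_1L/a$ lines, and every good tangent line is $\sigma$-close to one of them. The pigeonhole principle finishes the proof. □

### B. Testing a Line from Outside the Square

The next lemma is a quantitative Runge approximation for the half-Laplacian on a line. General results of this kind are in [2] and [11]. We need the precise dependence on $\epsilon$ and give a direct proof.

**Lemma 3:** For $0<\epsilon,\kappa\le1/2$, there is a smooth $\psi$ supported in $[8,12]$, with $\|\psi\|_{C^3}\le\kappa^{-C/\epsilon}$, such that $q(x)=\int\psi(\xi)(\xi-x)^{-2}d\xi$ satisfies

$$
q\ge1\ \text{ for }|x|\le\tfrac\epsilon4,\qquad q\ge-\kappa\ \text{ for }|x|\le2,\qquad q\le\kappa\ \text{ for }\tfrac{3\epsilon}4\le|x|\le2 .
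$$

*Proof:* For $|x|\le2$, put $t=4x/(10-x)\in[-1,1]$ and

$$
q_0(x)=\kappa\,(10-x)^{-2}\,T_k(1+\epsilon^2/16-t^2)^2\ge0 .
$$

If $|x|\ge3\epsilon/4$, then $|t|\ge\epsilon/4$ and $q_0\le\kappa/2$. If $|x|\le\epsilon/4$, the argument of $T_k$ is at least $1+\epsilon^2/20$, so $q_0\ge2$ for $k=\lceil C\epsilon^{-1}\log(1/\kappa)\rceil$. It suffices to approximate $q_0$ within $\kappa/2$.

We can write $q_0=\sum_{j\le4k}a_j(10-x)^{-j-2}$ with $\sum|a_j|\le C^k$. Thus $q_0(x)=\Lambda(f_x)$, where $f_x(\xi)=(\xi-x)^{-2}$ and $\Lambda$ is a real combination of Taylor coefficients at 10. By Cauchy's estimates, $|\Lambda f|\le C^k\sup_D|f|$, where $D=\{|\xi-10|\le1\}$.

Interpolate $f_x$ at $N$ equally spaced points $\xi_i$ spanning $[9,11]$. Since $|f_x|\le1$ on $|\xi-10|\le5$, Hermite's remainder formula bounds the error on $D$ by $C2^{-N}$. The Lagrange basis polynomials are bounded by $C^N$ on $D$. Taking $N$ to be a large constant multiple of $k$ gives

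$$
\Big|q_0(x)-\sum_ib_if_x(\xi_i)\Big|\le\kappa/4,\qquad\sum|b_i|\le C^k,
$$

with $b_i$ independent of $x$. Let $\psi$ be $\sum b_i\delta_{\xi_i}$ mollified at width $C^{-k}$, with a sufficiently large $C$. □

**Theorem 1:** Under (A), $d_W(\gamma_1,\gamma_2)\ge\exp(-(L/\epsilon)^{C/\epsilon})$.

*Proof:* Take $\mu$ from Lemma 2 and $\psi$ from Lemma 3 with $\kappa=\mu/(16L)$. Let $K=\lceil(L/\epsilon)^{C_2/\epsilon}\rceil$, with $C_2$ large. Put $t_j=2^{-j}\epsilon/8$ for $1\le j\le K$, and $\sigma=t_K/100$. If $d_W>c\sigma^6$, we are done.

Otherwise, take the line $\ell_0$ of Lemma 2 as the $x$ axis, with the origin at the projection of $x_0$. Both curves then lie in $B(0,2)$. Define

$$
h(x,y)=\frac1K\sum_{j=1}^K\psi(x)\beta(y/t_j).
$$

Consider a point $(x,y)$ on either curve. A vertical tangent contributes nothing to $H$. Otherwise, let the tangent line be $\xi\mapsto u+v\xi$, and put $e=|u|+12|v|$. The $j$th summand has inner integral

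$$
\frac1{\sqrt{1+v^2}}\int\psi(\xi)\,\beta\Big(\frac{u+v\xi}{t_j}\Big)\frac{d\xi}{(\xi-x)^2}.
$$

If $t_j\ge e$, this equals $q(x)/\sqrt{1+v^2}$. If $t_j<e$, the integrand is supported on a set of measure at most $Ct_j/e$, and these bounds form a geometric series. The inner integral for $h$ is therefore

$$
\frac{w\,q(x)}{\sqrt{1+v^2}}+O(\|\psi\|_\infty/K),
$$

where $w\in[0,1]$ is the fraction of indices with $t_j\ge e$.

On the part of $\gamma_1$ given by Lemma 2, we have $w=1$ and $|x|\le\epsilon/4$, so the main term is at least $1/2$. Elsewhere on $\gamma_1$, it is at least $-\kappa$. At a point of $\gamma_2$ with $w>0$, we have $|y|\le\epsilon/8$. By (A), this forces $|x|\ge3\epsilon/4$, so the main term is at most $\kappa$. Consequently,

$$
H_{\gamma_1}(h)-H_{\gamma_2}(h)\ge\mu/2-2\kappa L-CL\|\psi\|_\infty/K\ge\mu/4 .
$$

Since $\|h\|_{C^3}\le C\|\psi\|_{C^3}t_K^{-3}$, the result follows from (2). □

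## IV. Learning Curves with a Bounded Higher Moment

**Theorem 2:** For $p>1$ and $0<\epsilon\le1/2$,

$$
m_p(\epsilon,\delta)\le\exp(\epsilon^{-C/\epsilon})\log(2/\delta).
$$

The hypothesis can be taken from $\mathcal C_p(\epsilon)$.

*Proof:* Let $0<\kappa\le1/2$. Partition the lines meeting $X$ into $O(\kappa^{-2})$ cells $Z$ of diameter at most $\kappa$. Let $a(\gamma)$ be the vector with entries $E[n_\gamma1_Z]$. For curves in the class,

$$
d_W(\gamma_1,\gamma_2)\le\|a(\gamma_1)-a(\gamma_2)\|_1+2M\kappa .
$$

Truncating the labels at $\lambda=\lceil(M^p/\kappa)^{1/(p-1)}\rceil$ changes $a(\gamma)$ by at most $\kappa$ in this norm. By Hoeffding's inequality, $C\lambda^2\kappa^{-6}\log(C/(\kappa\delta))$ truncated samples give an empirical vector within $2\kappa$ of $a(\gamma)$, with probability at least $1-\delta$.

Output any curve in the class whose vector is within $2\kappa$ of the empirical one. On the event above such a curve exists, and its weak distance from $\gamma$ is at most $(4+2M)\kappa$. Choose $\kappa$ so that this is below the bound of Theorem 1, with $L=\max(1,2M)$. Then neither curve has a point at distance $\epsilon$ or more from the other. □

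The doubly exponential cost is due entirely to concentration of the tangent lines.

**Corollary 1:** Fix $p>1$ and $A,a>0$. Restrict $\mathcal C_p(\epsilon)$ to curves such that, for all $\ell_0$ and $\sigma$, the part with tangent lines $\sigma$-close to $\ell_0$ has length at most $A\sigma^a$. This subclass is learnable with a sample size polynomial in $1/\epsilon$ and $\log(1/\delta)$.

*Proof:* Choose $\sigma$ polynomially small in $\epsilon$, with $\sigma\le(\epsilon/L)^C$ and $A\sigma^a<\mu$. Under (A), Lemma 2 gives $d_W>c\sigma^6$. Use this in place of Theorem 1, and choose the hypothesis from the subclass. □

## V. Hiding a Line Segment

### A. Curves with Microscopic Structure

A *figure* is a finite list of segments, possibly with repetitions, whose union is connected. Its count on a line is the number of listed segments met. An Euler tour traversing every segment twice is a curve with twice this count, so figures can serve as targets. Overlaps are only a convenience: a generic small displacement of the vertices of the tour removes them and changes the count arbitrarily little in $L^p$.

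We identify laws on the nonnegative integers with their generating functions in $z$. The Poisson and Bernoulli laws are $\Pi_\lambda=e^{\lambda(z-1)}$ and $B_q=1+q(z-1)$.

**Definition 3:** *Design:* A design consists of a figure, called its *skeleton*, and finitely many *decorations* of its segments, which we call *walls*. A line crossing a wall has coordinates $(y,\alpha)$, where $y$ is arc length along the wall and $\alpha$ is the cotangent of the crossing angle. For a vertical wall, $\alpha$ is the slope. A decoration assigns to each $y$, measurably, one of the following.

1. A *grating* is a jointly stationary pair $(\xi,\eta)$ of random step functions $\mathbb R\to\{0,1,\dots\}$. Its law at $\alpha$ is the law of $\xi(0)+\eta(\alpha)$. Its density is $\rho(y)=(E\xi(0)^p+E\eta(0)^p)^{1/p}$. A wall carrying gratings must be listed twice.

2. *Bristles* are given by a measure $\nu_y$ on figures $K$ that contain the origin and have uniformly bounded diameter. The total mass of $\nu_y$ must be integrable in $y$. Their law at $\alpha$ is
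$$\exp\iint(z^{n_K(r,\alpha)}-1)\,dr\,\nu_y(dK),$$
where $(r,\alpha)$ are coordinates relative to the parallel wall through the origin. Their density is $\rho(y)=\int\operatorname{length}(K)\,\nu_y(dK)$.

The law of the design on a line is the product of $z^n$, where $n$ is the count of the skeleton, and the laws of the decorations crossed. Its *cost* is $\sum_W|W|^{1/p}+\sum\|\rho\|_{L^p}$, summed over walls and decorations, respectively.

Bristles consisting of one unit segment issuing from the origin are called *hair*. Hair has a Poisson law, and it is *flat* if it is parallel to its wall. We allow all bristles when $p=1$, only hair when $1<p<2$, and only flat hair when $p\ge2$.

The *frame* of $I=[-1,1]\times\{0\}$ is the boundary of the triangle with vertices $(\pm3,0)$ and $(0,3)$, with the interior of $I$ removed. Its two sloping sides form the *roof*. Frames of other segments are defined by similarity.

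A *pair of designs for $I$* has skeletons $S$ and $S$ together with $I$. Here $S$ lies in $B(0,100)$, has diameter at least 1, contains the frame of $I$, and misses the open disk with diameter $I$. The *discrepancy* of the pair is the integral, with respect to $d\ell$, of the total variation distance between their laws. The next lemma is Le Cam's two-hypothesis argument in this setting.

**Lemma 4:** Let $I$ have length $2r\le2$. If a pair of designs for $I$ has costs at most $Q\ge1$ and discrepancy at most $\Delta$, then $m_p(cQ^{-p}r)\ge c/\Delta$.

*Proof:* We realize each design as a random figure with a small parameter $d$.

On a wall carrying gratings, displace one of its two copies a distance $d$ along the normal, and join the copies by a segment of length $d$. Divide the wall into dyadic patches of equal length. Independently for each patch and decoration, choose a uniform point of the patch and sample its grating. Within the patch, add $\xi(y/d)$ extra layers to the first copy and $\eta(y/d)$ to the second.

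For small $d$, a given line meets $\xi(y/d)+\eta(y/d+\alpha)$ extra layers. The law of this number is the patch average of the prescribed laws. As the patches shrink, it converges to the prescribed law almost everywhere.

For bristles, attach $dK$ at $y$ for each point $(y,K)$ of a Poisson process with intensity $d^{-1}dy\,\nu_y(dK)$. The count on $(y,\alpha)$ is compound Poisson, with jumps of size $j$ at rate $\int\nu_{y-dt}\{K:n_K(t,\alpha)=j\}\,\mathrm dt$. By continuity of translation in $L^1(dy)$, these rates converge to the prescribed ones.

Almost every $m$-tuple of lines has distinct crossing points on each wall. In the limit, the lines meet different patches and different bristles. Hence $m$ samples from the random figure converge in total variation to $m$ independent samples from the design. The figure also converges to the skeleton in Hausdorff distance.

We next check that the expected $L^p(d\ell)$ norm of the count is at most $CQ$. For walls and gratings, this follows because the lines meeting a segment have measure twice its length. For $p=1$, the same fact handles all bristles.

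For hair, let $\vartheta$ be the crossing angle. The mean count is at most $2/|\sin\vartheta|$ times a moving average of $\rho$. Since $d\ell=|\sin\vartheta|\,dy\,d\vartheta$, this mean has $L^p$ norm at most $C\|\rho\|_p$ when $p<2$. For flat hair, the factor $1/|\sin\vartheta|$ is absent, and the bound holds for all $p$. The total hair count is Poisson, and a Poisson variable of mean $\lambda$ has $p$th moment at most $C(\lambda+\lambda^p)$. This proves the norm bound.

Now shrink by $\lambda_0=cQ^{-p}$ and translate into $X$. This multiplies $\int n^p\,d\ell$ by $\lambda_0$. By Markov's inequality, the doubled figure belongs to $\mathcal C_p(\lambda_0r/3)$ with probability at least $0.99$. The two skeletons are at Hausdorff distance at least $\lambda_0r$. A learner therefore identifies either design with probability at least $0.74$. The total variation distance between the two sample laws is at most $m\Delta+o(1)$, so $m\Delta\ge0.48$. □

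By *signed hair* we mean two hair decorations. Its mean is the difference of their means, and its density is the sum of their densities. The following is the classical inversion of the cosine transform.

**Lemma 5:** Let $f(y,\alpha)=f_0(y)+f_1(y,\alpha)$, where $f_1$ is $C^2$ in $\alpha$ and vanishes for $|\alpha|\ge100$. Then $f$ is the mean of signed hair with density at most $|f_0|+C\int|\partial_\alpha^2f_1|\,d\alpha$, provided this bound is integrable in $y$.

*Proof:* Flat hair gives $f_0$. A unit segment with cotangent $a$ contributes $|\alpha-a|/\sqrt{1+a^2}$ to the mean. Now use $f_1(y,\alpha)=\frac12\int|\alpha-a|\,\partial_a^2f_1(y,a)\,da$. □

### B. Replacing a Segment by Poisson Noise

Let $1_I(\ell)$ indicate that $\ell$ meets $I$. A solid segment contributes the deterministic law $z^{1_I}$, whereas hair contributes Poisson laws. Gratings remove this difference exactly.

A *tent* is a function $\Lambda(\alpha)=(1-|\alpha-a|/b)_+$. Call a continuous, compactly supported function $f$ *regular* if it is piecewise $C^2$ up to finitely many break points. Put $[f]=|J|\operatorname{Var}(f')$, where $J$ is the smallest interval containing the support. Linear interpolation on successive dyadic partitions of $J$ gives

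$$
f=\sum_kh_k\Lambda_k,\qquad\sum_k|h_k|\le[f], \tag{3}
$$

since the coefficients of generation $j\ge0$ have absolute sum at most $2^{-j}[f]/4$.

Invertible affine changes of $\alpha$ preserve the class of grating laws and their densities. Every law that does not depend on $\alpha$ is given by a grating with constant paths.

Let $\sigma(t)$ consist of independent fair bits on the cells of a uniformly shifted unit grid. Consider the pairs $(a\sigma,b\sigma)$ and $(a\sigma,b(1-\sigma))$ for positive integers $a,b$. After an affine change of $\alpha$, their laws are

$$
\tfrac14(1+z^a)(1+z^b)\pm\tfrac14\Lambda(\alpha)(z^a-1)(z^b-1), \tag{4}
$$

with any prescribed tent $\Lambda$.

**Lemma 6:** Let $r_{ab}$ be regular functions with $A=\sum_{a,b\ge1}(a+b)[r_{ab}]<\infty$. There are a law $Q$ and a grating with law

$$
Q(z)\exp\sum_{a,b}r_{ab}(\alpha)(z^a-1)(z^b-1),
$$

both of mean at most $CA$. If $\sum(a+b)^k[r_{ab}]<\infty$ for all $k$, then $Q$ and the grating have all moments finite.

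*Proof:* Expand each $r_{ab}$ by (3). For each term $h\Lambda$, add a Poisson number, with mean $4|h|$, of independent gratings (4) with the sign of $h$. The total number is almost surely finite. The law and the moment bounds are those of a compound Poisson sum. □

We also use the identity $z^{a+b}-1=(z^a-1)+(z^b-1)+(z^a-1)(z^b-1)$. Repeated halving of $j$ gives

$$
z^j-1-j(z-1)=\sum(z^a-1)(z^b-1),\qquad\sum(a+b)\le j\lceil\log_2j\rceil, \tag{5}
$$

where each pair in the sum has $a+b\le j$.

**Lemma 7:** There are two systems of gratings on the frame of $I$, with laws $G$ and $G'$ and densities at most $C$, such that for almost every line

$$
G\,z^{1_I}=G'\,\Pi_{1_I}.
$$

*Proof:* By similarity, take $I=[-1,1]$ on the $x$ axis. Write $A\sim A'$ if $GA^{1_I}=G'A'^{1_I}$ for two systems of gratings on the frame, with each moment bounded uniformly along the frame. This is an equivalence relation that respects products. Common factors can be canceled, because generating functions are analytic and not identically zero. We must prove $z\sim\Pi_1$.

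Let $\tau(x)=\min(1,(2-|x|)_+)$ and $\tilde\tau(s)=\tau(1/s-3)$. The function $\tilde\tau$ is regular, equals 1 on $[1/4,1/2]$, and vanishes outside $[1/5,1]$. We use the following rule:

> If a grating with all moments finite has law $N_{\tilde\tau(s)}$ at $s$, for a family of laws $(N_t)_{0\le t\le1}$, then $N_1\sim N_0$.

To prove it, let $x$ be the point where a line crosses the axis. At a fixed point of the roof, $\alpha$ is an affine function of $1/(3+x)$ on the left side and of $1/(3-x)$ on the right side. The roof can therefore carry the law $N_{\tau(x)}$. Let $G'$ consist of this decoration and the constant law $N_0$ on $1<|x|<2$. Let $G$ consist of $N_0$ on the roof and the constant law $N_{\tau(x)}$ at each point of $1<|x|<2$. A line with $|x|<2$ crosses the roof exactly once. Hence $GN_1^{1_I}=G'N_0^{1_I}$, as required.

*Step 1: $B_q\sim\Pi_q$ for $q<1/2$.* We use the familiar signed compound Poisson expansion (see [7])

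$$
\log B_q=\sum_jc_j(z^j-1),\qquad c_j=\frac{(-1)^{j+1}}{j}\Big(\frac q{1-q}\Big)^j,\qquad\sum_jjc_j=q .
$$

The $c_j$ decay exponentially. By (5) and Lemma 6, the rule applies to $N_t=Q\exp(t(\log B_q-q(z-1)))$. Multiply $N_1\sim N_0$ by $\Pi_q$ and cancel $Q$.

*Step 2: $B_q\sim\Pi_q$ for all $0<q<1$.* Let $A$ be a law on $\{0,1,2\}$ with three positive probabilities, and let $|\kappa|$ be small. Expand $\kappa\tilde\tau=\sum h_k\Lambda_k$, and put $\lambda=4\sum|h_k|$. With probability $4|h_k|$, choose the corresponding grating (4) with $a=b=1$. With the remaining probability, choose the constant law $(A-\lambda B_{1/2}^2)/(1-\lambda)$. The mixture has law $A+\kappa\tilde\tau(s)(z-1)^2$, so $A\sim A+\kappa(z-1)^2$.

The fully supported laws on $\{0,1,2\}$ with a given mean form an interval, so they are all equivalent. In particular, $B_qB_r\sim B_{(q+r)/2}^2$. Choose $0<r<\min(1/2,1-q)$ and apply Step 1.

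*Step 3: $z\sim\Pi_1$.* Let $\tau_0$ be the trapezoid that equals 1 on $[1/4,1/2]$ and falls linearly to zero at $0$ and $3/4$. On cell $k$ of the shifted grid, put $U_0=\sigma_k$ and $V_0=(1-\sigma_k)(1-\sigma_{k+1})$. After an affine change of the shift,

$$
E\,U_0(0)V_0(s)=(1-\tau_0(s))/8 .
$$

The ratio $(1-\tilde\tau)/(1-\tau_0)$ equals $1/s$ just left of $1/4$ and $1/(2s)$ just right of $1/2$. Extend it linearly between these points. It then has the form $e^f$ with $f$ regular.

For each term $h\Lambda$ in the expansion of $f$, take a Poisson number, with mean $4|h|$, of independent pairs (4) with $a=b=1$ and the sign of $h$. Multiply $(U_0,V_0)$ coordinatewise by all these pairs, obtaining $(U,V)$. Each pair multiplies the correlation by $(1\pm\Lambda)/4$. Hence

$$
E\,U(0)V(s)=\kappa(1-\tau_0(s))e^{f(s)}=\kappa(1-\tilde\tau(s))
$$

for some $\kappa>0$. Moreover, $EU=2EV>0$ and $a=EU+EV\le3/4$.

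The rule applies to the grating $(1-U,1-V)$, with

$$
N_t=z^2-az(z-1)+\kappa(1-t)(z-1)^2 .
$$

Here $N_1=zB_{1-a}$. The law $N_0$ has mean $2-a$ and full support on $\{0,1,2\}$; the value 1 has positive probability because $EU\ne EV$. By Step 2, $z\Pi_{1-a}\sim N_1\sim N_0\sim\Pi_{2-a}$. Cancel $\Pi_{1-a}$. □

We will use Lemma 7 as follows. Suppose that

$$
1_I+f_I=f^+-f^-+e, \tag{6}
$$

where $f_I$ is the mean of hair on $I$ and $f^\pm$ are means of hair on $S$. Give the design without $I$ the decorations $G',f^+$. Give the design with $I$ the decorations $G,f^-,f_I$. Their laws are $z^{n_S}G'\Pi_{f^+}$ and $z^{n_S}G'\Pi_{f^++e}$, so the discrepancy is at most $\int|e|\,d\ell$.

### C. Curves of Bounded Length

We need a connected Venetian blind. Venetian blinds are a classical way to control projections [1], [3], and the digit construction below is of the type used by Sawyer [12] and Keich [5]. The additional property needed here is the entropy bound (b).

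**Lemma 8:** For each $N\ge1$, there is a figure $K$ of length at most 4 that contains the origin, with a subfamily $V$ of vertical segments of total length 1, for which the following hold. Let $n_V(r,t)$ be the count of $V$ on $y=r+tx$.

(a) If $|t|\ge1$, then $|\{r:n_V(r,t)>0\}|\le3|t|/N$.

(b) $\int_{-1}^1\int n_V\log n_V\,dr\,dt\le C$.

*Proof:* Let $q_1=1$. Let $q_k$ decrease to $-1$ and then increase to $0$, in steps of $1/N$, and remain $0$ afterwards. For $y=\sum d_k2^{-k}$ in binary, put $f(y)=\sum d_k2^{-k}q_k$. Let $V$ be the graph $x=f(y)$, and obtain $K$ by joining consecutive pieces horizontally. For each $k\le3N$, there are $2^{k-1}$ jumps of size $|2^{-k}q_k-\sum_{i>k}2^{-i}q_i|\le2^{1-k}/N$. The horizontal length is thus at most 3.

For uniform $y$, the function $n_V(\cdot,t)$ is the density of $Y=\sum d_k2^{-k}a_k$, where $a_k=1-tq_k$. If $|t|\ge1$, choose $k$ with $|q_k-1/t|\le1/N$. Then $|a_{k+j}|\le|t|(j+1)/N$. Each choice of the first $k$ digits confines $Y$ to an interval of length $3|t|2^{-k}/N$, which proves (a).

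Let $|t|<1$, so that all $a_k$ are positive. Given $Y$, the piece of $V$ containing the point is uniform among $n_V(Y,t)$ pieces. The chain rule for Shannon entropy gives

$$
\int n_V\log n_V\,dr=\sum_{k\le3N}\operatorname{Ent}(d_k\mid Y,d_1,\dots,d_{k-1}).
$$

The tail $R_k=\sum_{i>k}d_i2^{-i}a_i$ is symmetric about the midpoint of its range. The two intervals of possible values of $Y$ corresponding to $d_k=0,1$ overlap in length at most $2^{1-k}/N$. The $k$th entropy is therefore at most $P(R_k\le2^{1-k}/N)$.

If $Na_k>8$, this event forces $d_{k+j}=0$ for $1\le j<\log_2(Na_k/4)$, since $a_{k+j}\ge a_k/2$ for these $j$. So its probability is always at most $\min(1,8/(Na_k))$. Finally, $a_k\ge\sqrt{(1-|t|)(1-|q_k|)}$. Treating the two indices with $|q_k|=1$ separately, we bound the sum by $2+C(1-|t|)^{-1/2}$. This proves (b). □

**Lemma 9:** Let $p=1$ and $0<s\le10$. Let $g\ge0$ be smooth and supported in $[-1,1]$, with $\|g\|_{C^3}\le C$. For each $N$, there are two combinations of bristles and gratings at a point of a vertical wall, with densities at most $C\log(20/s)$, whose laws $G_N^\pm$ have the following property. For every slope $v$, the total variation distance between $G_N^+(v)$ and $G_N^-(v)\Pi_{g(v/s)}$ tends to zero as $N\to\infty$.

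*Proof:* Let $w$ be a smooth probability density supported in $[2,3]$. Then $g(t)=\iint1_{a<t<b}\,g'(a)w(b)\,da\,db$. In terms of the midpoint $u$ and half-length $h\in[1/2,2]$ of $(a,b)$, this reads

$$
g(t)=\iint1_{|t-u|<h}\,\mu(u,h)\,du\,dh ,
$$

where $\mu$ has bounded support and bounded $C^2$ norm.

Put $J=\lceil1/s\rceil$. A *bare* bristle is the image of $K$ under $(x,y)\mapsto(x/(sh),\,y+ux/h)$. A *loaded* bristle also contains $J$ extra copies of the image of $V$. Both have length at most $CJ$. Use the intensity $|\mu|\,du\,dh/J$. For the sign $+$, load the bristles where $\mu>0$, and for the sign $-$, load those where $\mu<0$. Both densities are at most $C$.

At slope $v=st$, the logarithm of the ratio of the two laws is

$$
\frac1J\iint\mu(u,h)\int\big(z^{n_K+Jn_V}-z^{n_K}\big)\Big(r,\frac{t-u}h\Big)\,dr\,du\,dh. \tag{7}
$$

By Lemma 8(a), the part with $|t-u|\ge h$ has coefficients with absolute sum $O((1+|t|)/N)$. In the remaining part, write

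$$
z^{n_K+Jn_V}-z^{n_K}=(z^{n_K}-1)(z^{Jn_V}-1)+(z^{Jn_V}-1)
$$

and apply (5). Since $\int n_V\,dr=1$, this part becomes

$$
g(t)(z-1)+\sum r_{ab}(t)(z^a-1)(z^b-1),\qquad r_{ab}(t)=\frac1J\iint\mu(u,h)R_{ab}\Big(\frac{t-u}h\Big)du\,dh .
$$

The functions $R_{ab}\ge0$ are supported in $[-1,1]$, and Lemma 8(b) gives

$$
\sum(a+b)\|R_{ab}\|_1\le\int_{-1}^1\!\int\big[n_K+Jn_V(2+\log_2(Jn_V))\big]\,dr\,dt\le CJ\log(2J).
$$

Each $r_{ab}$ is supported in $[-1,3]$, and its derivatives can be moved onto $\mu$. Thus $\sum(a+b)[r_{ab}]\le C\log(2J)$.

Add the grating of Lemma 6, in the variable $t$, to the $-$ side. Add the constant law $Q$ of that lemma to the $+$ side. Then $G_N^+=G_N^-\Pi_{g(t)}e^{e_N}$, where the absolute sum of the coefficients of $e_N$ tends to zero. □

**Theorem 3:** For every $M>0$, we have $m_1(\epsilon)=\infty$ for all sufficiently small $\epsilon$.

*Proof:* Take $I=[-1,1]$ on the $x$ axis. For a line of slope $v$ that crosses the axis at $x$,

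$$
1_I=\beta(x)\beta(v)+\beta(x)(1-\beta(v))-(\beta(x)-1_I).
$$

The last term is given by flat hair on the frame. By Lemma 5, the middle term is given by signed hair of bounded density on the wall $[-5,5]\times\{3\}$.

For the first term, use the wall $\{-3\}\times[-10,10]$. At height $y$, this term equals $g_y(v/|y|)$, where

$$
g_y(t)=\beta(-3-\operatorname{sgn}(y)/t)\,\beta(|y|t).
$$

These functions are supported in $1/5\le|t|\le1$, have uniformly bounded $C^3$ norms, and vanish for $|y|\ge10$.

Treat the hair as in (6). For $\delta\le|y|\le10$, apply Lemma 9 with $s=|y|$, giving $G_N^-$ to the design with $I$ and $G_N^+$ to the other. The cost is bounded independently of $N$ and $\delta$, because $\log(20/|y|)$ is integrable. By bounded convergence, the discrepancy tends to zero as $N\to\infty$ and then $\delta\to0$. Lemma 4 completes the proof. □

### D. Curves with a Bounded Higher Moment

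For $p>1$, we solve (6) with a very small error $e$. We use a logarithmic potential that is large in a short gap and exponentially small far away.

Fix $0<\kappa\le1/10$. Let $b>0$ be sufficiently small, and put

$$
k=\lfloor(\kappa/12)\,b^{-1}\log(1/b)\rfloor,\qquad\eta=e^{-k}.
$$

**Lemma 10:** There are points $x_j$ with $b<|x_j|<1$ and real weights $g_j$, indexed by $1\le|j|\le2k$, such that $\Phi(x)=\sum g_j\log|x-x_j|$ has the following properties.

(a) The points are $c/k^2$-separated, and $|g_j|\le b^{-\kappa}e^{-j^2/(8k)}$.

(b) $\sum g_jx_j^i=0$ for $0\le i\le2k-2$.

(c) $\Phi(0)=0$, and $\Phi\ge1$ on $[b/4,b]$.

(d) For $|x|\ge2$, $\Phi(x)=F(1/x)$, where $F$ is smooth and $\|F\|_{C^2[-1/2,1/2]}\le\eta$.

*Proof:* Take the poles and residues of

$$
R(z)=\frac{b^{-1-\kappa}(1-z^2)^k}{T_{2k}\big((1+b^2-2z^2)/(1-b^2)\big)} ,
$$

so that $\Phi'=R$. With $\theta_j=(2j-1)\pi/(4k)$, the poles satisfy $x_{\pm j}^2=b^2+(1-b^2)\sin^2(\theta_j/2)$. This gives the separation. Since $|T_{2k}'(\cos\theta_j)|=2k/\sin\theta_j$ and $|x_j|\ge\sin(\theta_j/2)$,

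$$
|g_{\pm j}|\le\frac{b^{-1-\kappa}}{4k}\cos^{2k}(\theta_j/2)\le b^{-\kappa}e^{-j^2/(8k)} .
$$

Property (b) follows from $R(z)=O(z^{-2k})$ at infinity.

The function $R$ is even, so $g_{-j}=-g_j$ and $\Phi(0)=0$. On $[0,b]$, its denominator lies between 1 and $((1+b)/(1-b))^{2k}\le e^{5kb}$, while $(1-x^2)^k\ge e^{-kb}$. Hence $R\ge b^{-1-\kappa/2}$ there, which gives (c).

On $|z|=3/2$, factoring the denominator bounds its modulus below by $\frac124^{2k}(5/4)^{2k}$. Thus $|R|\le2b^{-1-\kappa}7^{-k}$ there. The function $F(w)=\sum g_j\log(1-x_jw)$ is analytic for $|w|<1$, with $F(0)=0$ and $F'(w)=-w^{-2}R(1/w)$. Cauchy's estimates give (d). □

**Theorem 4:** For $1<p<2$ and all sufficiently small $\epsilon$,

$$
m_p(\epsilon)\ge\exp(\epsilon^{-c/\epsilon}).
$$

*Proof:* Choose $\kappa$ so that $(1-\kappa)/p>1/2+2\kappa$. Let $I$ lie on the $x$ axis, with center $b/2$ and half-length $r=b/20$. Put $\phi(x)=\beta((x-b/2)/r)$ and $\chi(x)=\beta(x/2)$.

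Describe a line by its intercept $u$ and slope $v$. It crosses the axis at $x=-u/v$ and has height $y_j=u+vx_j$ above $x_j$. Since $\sum g_j=0$,

$$
\Phi(x)=\sum_jg_j\log|y_j| .
$$

Call $j$ *near* if $|j|\le b^{-1/2-\kappa}$. Put $s_j=b^{1-\kappa}$ for near indices and $s_j=b^4$ for the others. By Lemma 10(a), the weights of the others are smaller than every power of $b$. Define

$$
h_j(y)=\beta(y/s_j)\log|y|,\qquad\Psi(u,v)=\sum_jg_j(1-\beta(y_j/s_j))\log|y_j| .
$$

Then $\Phi(x)=\sum g_jh_j(y_j)+\Psi(u,v)$. Our choice of $\kappa$ gives

$$
\sum_j(1+|g_j|)\,s_j^{1/p}\log(1/s_j)\le C,\qquad b^{1/p}\sum_j|g_j|\le C. \tag{8}
$$

We claim that $\|\Psi\|_{C^2}\le C$ on $|u|\le16$, $|v|\le2$. Replacing every $s_j$ by $s=b^{1-\kappa}$ changes $\Psi$ by $o(1)$ in $C^2$. After this replacement, each derivative of order at most two has the form $\sum g_jf(x_j)$, with $\|f^{(N)}\|_\infty\le C_Ns^{-N-2}\log(1/s)$ on $[-1,1]$. Jackson's theorem approximates $f$ by a polynomial of degree $k$ within $C_Nk^{-N}\|f^{(N)}\|_\infty$. That polynomial contributes nothing, by Lemma 10(b). Since $ks\ge b^{-\kappa}$, a large fixed $N$ proves the claim. Taking $v=-1$ and using (8), we also get $\|\Phi\|_{L^p[-4,4]}\le C$.

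With $\Phi,\phi,\chi$ evaluated at $x$, we have the identity

$$
\begin{aligned}
1_I\Phi={}&\sum_jg_jh_j(y_j)\beta(v)+\beta(u/8)\beta(v)\Psi+\phi\Phi\,(1-\beta(v))\\
&-\big[(\chi-\phi)\beta(v)+\phi-1_I\big]\Phi-\beta(u/8)\beta(v)(1-\chi)\Phi .
\end{aligned} \tag{9}
$$

Indeed, the first, second, and fifth terms add up to $\chi\Phi\,\beta(v)$. The left side is $1_I+f_I$, where $f_I$ is the mean of flat hair with density $\Phi-1\ge0$ on $I$. Lemma 5 represents the first four terms on the right at bounded total cost, as follows.

1. For the first, use the walls $\{x_j\}\times[-2s_j,2s_j]$. The densities are at most $C|g_jh_j|$, and (8) applies.
2. For the second, use $\{0\}\times[-16,16]$. The density is bounded.
3. For the third, use the horizontal wall of length $10r$ centered at the apex of the frame. On the support of $\phi$, we have $b^i|\Phi^{(i)}|\le C\sum|g_j|$ for $i=0,1,2$. The density is at most $C\sum|g_j|$, and (8) applies.
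4. The fourth vanishes on lines meeting $I$. Use the rest of $[-4,4]$ on the axis, with density at most $C|\Phi|$.

Consider the fifth term. By Lemma 10(d), $(1-\chi)\Phi$ is homogeneous of degree zero in $(u,v)$, with $C^2$ norm at most $C\eta$ on the unit circle. Put $K=\lfloor\eta^{-1/p}\rfloor$. A dyadic partition of unity writes the fifth term as

$$
\sum_{i=0}^KF_i(2^iu,2^iv)+e(u,v).
$$

Here each $F_i$ is supported in the disk of radius 20 and has $\|F_i\|_{C^2}\le C\eta$. The error $e$ is bounded and supported in the disk of radius $2^{-K}$.

Lemma 5 represents $F_i$ on the wall $\{(\eta y,y):|y|\le40\}$ with density at most $C\eta$. Apply the map $(x,y)\mapsto(x,2^{-i}y)$ to this wall and its hair, rescaling the hairs to unit length and adjusting their intensity accordingly. The image represents $F_i(2^iu,2^iv)$. The map does not increase the total length of hair on any part of the wall, and the new wall has length comparable to $\eta+2^{-i}$. Its density is therefore bounded. The total cost of these walls is at most $C\sum_{i\le K}(\eta+2^{-i})^{1/p}\le C$.

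Together with the frame, all the walls used form a connected set that avoids the open disk with diameter $I$. We have obtained (6) with bounded cost and $\int|e|\,d\ell\le C4^{-K}$. Lemma 4 gives $m_p(cb)\ge c4^K$. Since $K=\lfloor e^{k/p}\rfloor\ge b^{-c/b}$, the theorem follows. □

For larger $p$, only flat hair is available. We replace (9) by an identity related to the theorem of Menelaus.

**Theorem 5:** For every $1<p<\infty$ and all sufficiently small $\epsilon$,

$$
m_p(\epsilon)\ge\exp(c\,\epsilon^{-1/(2p+2)}).
$$

*Proof:* Apply Lemma 10 with $\kappa=1/10$. Let a line of slope $v$ meet $y=x_i$ at abscissa $X_i$, and meet $x=x_j$ at height $Y_j$. Then $|Y_j-x_i|=|v|\,|X_i-x_j|$. Take logarithms, multiply by $g_ig_j$, and sum. Since $\sum g_j=0$,

$$
\sum_ig_i\Phi(X_i)=\sum_jg_j\Phi(Y_j). \tag{10}
$$

Divide by a weight $g_{i_0}$ of largest modulus. Use as walls the parts of these $8k$ lines inside $[-2,2]^2$. Each term of (10), restricted to its wall, is the mean of flat signed hair with density at most $|\Phi|$. We have $\|\Phi\|_{L^p[-2,2]}\le C\sum|g_j|\le Ck$. By Lemma 10(d), the restrictions introduce an error at most $8k\eta$, and the restricted identity is exact on lines that miss the grid.

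Let $I$ lie on $y=x_{i_0}$, centered at abscissa $b/2$, with half-length $c/k^2$. Remove it from the grid and add its frame. Since $\Phi\ge1$ on $I$, we obtain (6) with cost at most $Ck^2$ and discrepancy at most $Cke^{-k}$. Lemma 4 gives $m_p(ck^{-2p-2})\ge ce^k/k$. □

## VI. Discussion

For learning in the Hausdorff metric, a bound on the turn can be replaced by a bound on any moment of the count above the first. It cannot be replaced by a bound on length. For $1<p<2$, Theorems 2 and 4 give

$$
\log\log m_p(\epsilon)=\Theta\big(\epsilon^{-1}\log(1/\epsilon)\big).
$$

The two exponentials have separate causes, visible in both proofs. Locating a gap of width $\epsilon$ from a distant part of its line reduces the signal by a factor $\epsilon^{\Theta(1/\epsilon)}$. A signal of size $\eta$ can then be masked over a number of dyadic scales that is a power of $1/\eta$.

Theorem 3 is consistent with the uniqueness theorems of [4] and [9]. Each of our targets is a polygon and is determined by all its counts, but a sample of fixed size cannot resolve its fine structure.

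Several questions remain. For $p\ge2$, we have not closed the gap between the singly exponential lower bound and the doubly exponential upper bound. The case $p=2$ is of particular interest, since the second moment has a geometric expression through the quadratic Crofton formula [13]. We have not addressed running time, even for the class in Corollary 1. Finally, Crofton formulas hold in higher dimensions [8], and it would be useful to know whether the same threshold governs the learning of surfaces from random lines.
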